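# Minimax-Optimal Algorithms for Private Incremental Convex Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models trained on personal data are refitted as the data grow, and every refit is a new release. We study private incremental empirical risk minimization, where a differentially private algorithm must publish a near-minimizer of the cumulative loss after each of $T$ arrivals. For smooth convex losses, we determine the minimax excess risk in every fixed dimension $d$, up to logarithmic factors. It is $(\varepsilon T)^{\beta_d}/\varepsilon$, with an explicit exponent that vanishes exactly when $d\le4$, equals $1/13$ at $d=5$, and increases towards $1/3$. Our algorithm improves on the known $T^{1/3}$ rate in every dimension. It combines noisy multiscale features with a bound on the volume that the sublevel sets of a growing convex sum can sweep.

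## 1 Introduction

Empirical risk minimization (ERM) on sensitive records is seldom a one-time computation. Clinical risk scores, rankings and spam filters are updated as new records arrive, and the whole sequence of published models must protect each record.

Kasiviswanathan et al. (2017) formalized this task as *private incremental ERM*. A convex loss $f_t$ arrives in round $t=1,\dots,T$, and the algorithm releases a point $\theta_t$ that should nearly minimize $F_t=f_1+\dots+f_t$. In fixed dimension, a single $(\varepsilon,\delta)$-private release has excess risk $\widetilde O(1/\varepsilon)$ (Bassily et al., 2014). Kasiviswanathan et al. retain this rate over the whole stream for least squares, which has finitely many sufficient statistics. For general convex losses they obtain $\widetilde O(T^{1/3}/\varepsilon^{2/3})$ by periodic retraining.

The correct dependence on $T$ has remained open. The $T^{1/3}$ lower bounds of Jain et al. (2023) require a dimension polynomial in $T$. To our knowledge, no polynomial lower bound was known in any fixed dimension.

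**Contributions.** We settle the problem for smooth convex losses. Let

$$\nu_d=\max\Big\{1,\ \max_{r\in\{0,\dots,d-1\}}\frac{d+1-r}{4+2^{-r}}\Big\},\qquad \beta_d=\frac{\nu_d-1}{3\nu_d-1}.\tag{1}$$

First, we give a private algorithm with excess risk $\widetilde O((\varepsilon T)^{\beta_d}/\varepsilon)$ in all rounds simultaneously (Theorem 2). Next, we prove a matching lower bound for all private algorithms (Theorem 3). The formula for the exponent changes at each dimension $d=2^{r+2}+r$:

| $d$ | $1$ to $4$ | $4$ to $9$ | $9$ to $18$ | $18$ to $35$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $\beta_d$ | $0$ | $\frac{d-4}{3d-2}$ | $\frac{2d-9}{6d-9}$ | $\frac{4d-21}{12d-29}$ | $\frac13-\frac{8+o(1)}{9d}$ |

Thus continual release costs only logarithmic factors if and only if $d\le4$. The exponent $1/3$ can be beaten in every fixed dimension, but no smaller exponent works in all of them. Finally, for non-smooth losses we obtain polylogarithmic risk when $d\le3$, and upper and lower exponents that are both $1/3-\Theta(1/d)$ (Corollary 1 and Theorem 3).

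The algorithm balances two effects. When the set of near-minimizers is wide, averaging over it cancels much of the noise. When it is thin, it can sweep only a small volume, so few statistics ever need to be read.

**Organization.** Sections 2 and 3 cover related work and preliminaries. Section 4 presents the algorithm and its risk. Section 5 treats privacy and the lower bound. The main text contains sketches, and the appendix contains complete proofs.

## 2 Related Work

**Continual Observation.** The tree-based mechanism (Dwork et al., 2010; Chan et al., 2011) releases running sums with polylogarithmic error; see Bairaktari et al. (2026) for its optimality. The works closest to ours are Kasiviswanathan et al. (2017) and Jain et al. (2023). The latter place a private dataset at the start of a stream and probe it with public records. Our lower bound uses this device, together with fingerprinting codes (Tardos, 2008; Bun et al., 2014) and the perturbed paraboloids familiar from entropy bounds for convex functions (Bronshtein, 1976). Its new element is an anisotropic geometry that makes probing as fast as possible. Li et al. (2026) and Gogate et al. (2026) study continual release with multiplicative error, whereas our error is purely additive.

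**Private Release of Functions.** Hall et al. (2013) perturb functions in a reproducing kernel Hilbert space with Gaussian processes. With a Sobolev kernel and the tree-based mechanism, their method can handle smooth losses for $d\le3$. Aldà and Rubinstein (2017) perturb polynomial approximations. Dubey (2021) feeds a data-independent, finite-dimensional uniform approximation to tree-based counters for kernel bandits, and our coarse counters use this technique. Our privacy accounting is a Gaussian instance of privacy filters (Feldman and Zrnic, 2021).

**Convex Geometry.** Averaging over small ellipsoids is standard in bandit convex optimization (Saha and Tewari, 2011). The covering step in Lemma 2 adapts the overlap property of Macbeath regions (Ewald et al., 1970) to a function that changes over time.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The singular values of a matrix $A$ are $s_1(A)\ge\dots\ge s_d(A)$. The mean of $g$ over a finite set $X$ is $\operatorname{avg}_Xg$. The domain $\Theta\subseteq Q=[0,1]^d$ is compact and convex, and contains an axis-parallel cube of side $a>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$ and $a$. We abbreviate $\nu=\nu_d$ and $\beta=\beta_d$, and assume $T\ge3$, $0<\varepsilon\le1$ and $0<\delta\le1/10$.

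**Incremental ERM.** A *smooth loss* is a convex, 1-Lipschitz function on $Q$ with 1-Lipschitz gradient. Subtracting a constant, we assume that it vanishes at $0$. The stream $f_1,\dots,f_T$ is arbitrary and fixed in advance. With $F_0=0$, define the excess risk and its sublevel sets by

$$R_t(\theta)=F_t(\theta)-\min_\Theta F_t,\qquad S_t(\lambda)=\{\theta\in\Theta:R_t(\theta)\le\lambda\}.$$

Each loss varies by at most $\sqrt d$, so $|R_t-R_{t-1}|\le\sqrt d$ on $\Theta$. Contracting towards a minimizer shows that

$$S_t(b\lambda)\text{ contains a translate of }b\,S_t(\lambda)\qquad(0<b\le1).\tag{2}$$

**Differential Privacy.** An online algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal A(f)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(f')\in E)+\delta$ for all streams $f,f'$ that differ in one loss and all measurable sets $E$ of output sequences.

**Definition 1 (Minimax Risk).** The minimax risk $\alpha^*$ is the infimum of all $\alpha$ for which some $(\varepsilon,\delta)$-private algorithm achieves $\max_tR_t(\theta_t)\le\alpha$ with probability at least $2/3$ on every stream of smooth losses.

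**Tree-Based Counters.** A *feature* is a linear functional $u$ of a loss, together with a scale $w_u>0$. For every dyadic interval $I\subseteq[T]$, form $\sum_{s\in I}u(f_s)$ and add independent $\mathcal N(0,\sigma^2w_u^2)$ noise. The counter $\widetilde u(t)$ is the sum of these values over the dyadic decomposition of $[t]$. It equals $u(F_t)$ plus centered Gaussian noise of variance at most $L\sigma^2w_u^2$, where $L=1+\lfloor\log_2T\rfloor$.

## 4 Noisy Averages & Sublevel Tracking

Fix a target $\lambda\in[8\sqrt d,T]$ and put

$$k=T/\lambda,\qquad \kappa=\frac1{16d},\qquad \rho=\frac\kappa{32},\qquad s_{\min}=\frac{a}{2\sqrt d\,k}.$$

**Definition 2 (Fit and Type).** A pair $(\theta,A)$ *fits* round $t$ if
$$\theta+\kappa AB\subseteq S_t(\lambda)\subseteq\theta+AB.$$
A matrix is *regular* if its singular values lie in $[s_{\min},\sqrt d/\kappa]$. Its *type* is $K=(K_1,\dots,K_d)$, where $K_i$ is the least element of $\{1,2,4,\dots\}$ with $K_is_i(A)\ge1$. The *cost* of a type is

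$$q(K)=\max_{1\le j\le d}\frac{K_j}{\prod_{i<j}K_i}\ \ge1.$$

Since $\Theta=S_t(\sqrt d\,T)$, equation (2) shows that $S_t(\lambda)$ contains a ball of radius $s_{\min}$. Every fitting matrix is therefore regular. Regular matrices satisfy $s_i(A)\asymp1/K_i$ and $K_1\le\dots\le K_d\lesssim k$. In particular, the set $\mathcal K$ of types has size $\lesssim\log^dT$.

Let $G_l=2^{-l}\mathbb Z^d\cap Q$. Let $G=G_J$, where $J$ is the least integer with

$$\sqrt d\,2^{-J}\le\rho s_{\min}/2.\tag{3}$$

Then $\max(k,K_d)\le2^J\lesssim T$. A *query of type $K$* is a set $X=G\cap(y+\rho AB)$, where $y\in G$, the matrix $A$ is regular of type $K$, and $y+\rho AB\subseteq\Theta$. Section 4.2 constructs an estimate $\widehat F_{t,K}(X)$ of $\operatorname{avg}_XF_t$.

### 4.1 Tracking with Noisy Averages

> **Algorithm 1: Private Sublevel Tracking**
>
> Let $\theta_0+\kappa A_0B$ be the maximum-volume ellipsoid in $\Theta$. For $t=1,\dots,T$:
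>
> 1. Add $f_t$ to all counters. Let $A=A_{t-1}$, and let $K$ be its type.
> 2. Let $Y=\{y\in G\cap(\theta_{t-1}+AB):y+\rho AB\subseteq\Theta\}$.
> 3. For $y\in Y$, compute $v(y)=\widehat F_{t,K}(G\cap(y+\rho AB))$.
> 4. Let $P=\operatorname{conv}\{y\in Y:v(y)\le\min_Yv+\lambda/2\}$.
> 5. Let $\theta_t+\kappa A_tB$ be the maximum-volume ellipsoid in $P$. Release $\theta_t$.
>
> Halt if $A$ is not regular, if $P$ has empty interior, or if step 3 would exceed a reading budget of Section 4.2. After halting, repeat the last output.

**Lemma 1 (Tracking).** *Suppose that $(\theta_{t-1},A_{t-1})$ fits round $t-1$ and that every estimate in step 3 has error at most $\lambda/8$. Then $P$ has nonempty interior and $(\theta_t,A_t)$ fits round $t$.*

*Proof (Sketch).* By Jensen's inequality, a small average certifies a small value at the center, so $P\subseteq S_t(\lambda)$. Conversely, $P$ contains a translate of $S_t(\lambda)/8$. ∎

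The central geometric result limits how much of the grid the algorithm can visit.

**Lemma 2 (Swept Volume).** *There is a constant $C_1=C_1(d,a)$ with the following property. Let $\mathcal T\subseteq\{0,\dots,T\}$. Suppose that for each $t\in\mathcal T$, the pair $(\theta_t,A_t)$ fits round $t$ and $A_t$ has type $K$. Then the number of points of $G$ in $\bigcup_{t\in\mathcal T}(\theta_t+2A_tB)$ is at most*

$$M_K=C_1\cdot\frac{k}{q(K)}\cdot\frac{2^{Jd}}{\prod_iK_i}.$$

*Proof (Sketch).* Slice the domain transversally to the $j-1$ longest axes. Within a slice, the sublevel set needs about $\lambda K_j$ rounds to move. Fubini's theorem then bounds the volume swept by the sublevel sets. Curvature only accumulates over time, which lets us pass to the enclosing ellipsoids. ∎

### 4.2 Noisy Multiscale Features

Let $\Pi_lf=\sum_{p\in G_l}f(p)\phi_{l,p}$ be the piecewise multilinear interpolant of $f$ on $G_l$, and let $\Pi_{-1}=0$. The hat functions $\phi_{l,p}$ are nonnegative, sum to one, and vanish beyond distance $\sqrt d\,2^{-l}$ from $p$.

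For each type, let $l_K$ be the least integer $l\ge0$ with $16^l\,q(K)\ge k^{1/\nu}$. Note that $l_K\le J$. We use two families of features.

- **Coarse features.** For $0\le l\le J$ and $p\in G_l$, let $b_{l,p}(f)=f(p)-\Pi_{l-1}f(p)$, with scale $w_l=2d\,4^{-l}|G_l|^{1/2}$.
- **Fine features.** For $K\in\mathcal K$ and $p\in G$, let $e_{K,p}(f)=f(p)-\Pi_{l_K-1}f(p)$, with scale $w_K=2d\,4^{-l_K}M_K^{1/2}$.

The algorithm may read every coarse counter. Its *reading budget* for type $K$ is $M_K$ distinct fine counters over the whole run, and rereading a counter is free. We set

$$\Delta^2=J+1+|\mathcal K|,\qquad \sigma=4\Delta\sqrt{2L\ln(1/\delta)}\,/\,\varepsilon,$$

$$\widehat F_{t,K}(X)=\sum_{l<l_K}\sum_{p\in G_l}(\operatorname{avg}_X\phi_{l,p})\,\widetilde b_{l,p}(t)+\frac1{|X|}\sum_{p\in X}\widetilde e_{K,p}(t).\tag{4}$$

**Theorem 1 (Concentration).** *There is a constant $C_2=C_2(d,a)\ge\sqrt d$ such that the following holds with $\Gamma=C_2(\ln T)^{d/2+2}\sqrt{\ln(1/\delta)}/\varepsilon$. With probability at least $1-1/T$, for all rounds $t$, types $K$ and queries $X$ of type $K$,*

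$$|\widehat F_{t,K}(X)-\operatorname{avg}_XF_t|\le\Gamma\,k^{(\nu-1)/(2\nu)}.$$

*Proof (Sketch).* In units of $L\sigma^2$, coarse level $l$ contributes variance $\lesssim(16^lq(K))^{\nu-1}$. The fine part contributes $\lesssim k/(16^{l_K}q(K))$. The choice of $l_K$ balances the two. ∎

### 4.3 Risk Analysis

**Theorem 2 (Risk Bound).** *There is an $(\varepsilon,\delta)$-private algorithm that, on every stream of smooth losses, satisfies with probability at least $1-1/T$*

$$\max_tR_t(\theta_t)\lesssim\frac{(\varepsilon T)^{\beta_d}}{\varepsilon}\,(\ln T)^{d/2+2}\sqrt{\ln(1/\delta)}.$$

*Proof (Sketch).* Run Algorithm 1 with $\lambda=(8\Gamma)^{1-\beta}T^\beta$. By induction, Lemma 2 keeps it within budget, while Theorem 1 and Lemma 1 preserve the fit. ∎

**Corollary 1 (Non-Smooth Losses).** *For losses that are only convex and 1-Lipschitz, Theorem 2 holds with $\beta_d$ replaced by $0$ when $d\le3$, and by $(d-3)/(3d-5)$ when $d\ge4$.*

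**Remark 1 (Comparison with Function Release).** Using the coarse counters to approximate all of $F_t$ at mesh $h$ gives error about $Th^2+h^{2-d/2}$ for $d>4$ and constant $\varepsilon$. At best this is $T^{1-4/d}$. For $d=5$ it gives $T^{1/5}$, against $T^{1/13}$ in Theorem 2.

## 5 Differential Privacy and Its Price

### 5.1 Privacy of Sublevel Tracking

**Lemma 3 (Privacy).** *Algorithm 1 is $(\varepsilon,\delta)$-private.*

*Proof (Sketch).* Counters that are never read cost nothing. On every run, the budgets bound the total squared sensitivity of the counters that are read. ∎

### 5.2 A Matching Lower Bound

**Theorem 3 (Lower Bound).** *There is a constant $C_3=C_3(d,a)$ such that, if $\varepsilon T\ge C_3$ and $\delta\le1/(10T)$, then*

$$\alpha^*\gtrsim\frac{(\varepsilon T)^{\beta_d}}{\varepsilon\sqrt{\ln T}}.$$

*Proof (Sketch).* Each private loss is a paraboloid with one signed bump in each cell of a $K_1\times\dots\times K_d$ grid. Public linear losses steer the minimizer through all the cells, and accurate outputs then violate the security of a fingerprinting code. The fastest tour is obtained with $K=(q,q^2,q^4,\dots,q^{2^r},\dots,q^{2^r})$, which explains the powers of two in (1). ∎

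**Corollary 2 (Minimax Risk).** *Under the conditions of Theorem 3, $\alpha^*=\widetilde\Theta((\varepsilon T)^{\beta_d}/\varepsilon)$, where the tilde hides powers of $\ln T$ and $\ln(1/\delta)$.*

This follows directly from Theorems 2 and 3.

## 6 Discussion and Concluding Remarks

We determined the polynomial price of privately maintaining a minimizer of smooth convex losses in every fixed dimension. The same quantity $q(K)$ governs both sides. It measures the time the stream must spend on each new region that it makes the algorithm examine.

Our results leave a logarithmic gap, and their constants grow rapidly with $d$. They do not cover pure differential privacy. For non-smooth losses with $d\ge4$, they place the exponent between $\beta_d$ and $(d-3)/(3d-5)$ without determining it. In particular, $d=4$ is the only dimension in which we do not know whether non-smooth losses admit polylogarithmic risk.

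## A Appendix

### A.1 Preliminary Results

We use John's theorem (John, 1948): if $c+DB$ is the maximum-volume ellipsoid in a convex body $P\subset\mathbb R^d$, then $P\subseteq c+d\,DB$.

**Lemma 4 (Interpolation).** *For every $l\ge0$, we have $\Pi_lf-\Pi_{l-1}f=\sum_pb_{l,p}(f)\phi_{l,p}$. For a smooth loss, $|f-\Pi_{l-1}f|\le2d\,4^{-l}$ on $Q$.*

*Proof.* The identity follows from $\Pi_l\Pi_{l-1}=\Pi_{l-1}$. For $l=0$, the bound follows from $|f|\le\sqrt d$. For $l\ge1$, we have $\Pi_{l-1}f(x)=\mathbb Ef(V)$, where $V$ is a random vertex of a cell containing $x$ and $\mathbb EV=x$. Smoothness gives $|\mathbb Ef(V)-f(x)|\le\frac12\mathbb E|V-x|^2\le2d\,4^{-l}$. ∎

**Lemma 5 (Grid Counts).** *A box of any orientation with sides $h_i\gtrsim2^{-J}$ contains $\lesssim2^{Jd}\prod_ih_i$ points of $G$. Every query $X$ of type $K$ has $|X|\gtrsim2^{Jd}/\prod_iK_i$.*

*Proof.* Center a cube of side $2^{-J}$ at each grid point. These cubes have disjoint interiors. Those centered in the box lie in a box with sides $h_i+\sqrt d\,2^{-J}$. By (3), those centered in $X$ cover $y+\frac\rho2AB$. Both claims follow by comparing volumes. ∎

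**Lemma 6 (Exponent Inequality).** *For every type $K$ and every $H\ge1$,*
$$H^{-4}\prod_i\min(K_i,H)\le\big(H^4q(K)\big)^{\nu-1}.$$

*Proof.* Write $q=q(K)$. Since $K_j\le q\prod_{i<j}K_i$, induction gives $K_j\le q^{2^{j-1}}$. With $x=\ln q$ and $u=\ln H$, it therefore suffices to prove

$$x+\sum_{i=1}^d\min(2^{i-1}x,u)\le\nu(4u+x)\qquad(x,u\ge0).$$

Both sides are linear on each sector cut out by the rays $x=0$, $u=0$ and $x=2^{-r}u$ for $0\le r<d$. It is enough to check these rays. On the first two, the inequality holds because $\nu\ge1$. On the others, it reads $(d+1-r)u\le\nu(4+2^{-r})u$, which holds by (1). ∎

**Lemma 7 (Fingerprinting Codes; Tardos, 2008, in the formulation of Bun et al., 2014).** *There is an absolute constant $C_0\ge1$ such that, for $n\ge2$ and $N\ge C_0n^2\ln n$, there are jointly random words $x^1,\dots,x^n\in\{\pm1\}^N$ and a map $\mathrm{Trace}:\{\pm1\}^N\to[n]\cup\{\perp\}$ with the following properties. Call $\hat x$ feasible if it agrees with the words in every coordinate where they all agree.*

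1. *If a randomized algorithm computes $\hat x$ from the words, then $\mathbb P(\hat x\text{ is feasible and }\mathrm{Trace}(\hat x)=\perp)\le1/(20n)$.*
2. *If it computes $\hat x$ from the words other than $x^i$, then $\mathbb P(\mathrm{Trace}(\hat x)=i)\le1/(20n)$.*

### A.2 Risk Bounds

**Proof of Lemma 1.** Write $A=A_{t-1}$, $F^*=\min_\Theta F_t$ and $S=S_t(\lambda/4)$. Since $|R_t-R_{t-1}|\le\lambda/8$,

$$S_{t-1}(\lambda/8)\subseteq S\subseteq S_{t-1}(\lambda)\subseteq\theta_{t-1}+AB.$$

By (2), $S$ contains $y_0+\frac\kappa8AB=y_0+4\rho AB$ for some $y_0$.

Call $y\in G$ *good* if $y+\rho AB\subseteq S$. Good points belong to $Y$. For $x\in S$, the midpoint $m=(x+y_0)/2$ satisfies $m+2\rho AB\subseteq S$. By (3), all vertices of a grid cell containing $m$ are good. Hence good points exist, and their convex hull contains $(S+y_0)/2$.

Each query is symmetric about its center $y$, so its average is at least $F_t(y)$. For good $y$, the average is at most $F^*+\lambda/4$. Therefore

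$$F^*-\lambda/8\le\min_Yv\le F^*+3\lambda/8.$$

Every good point has $v(y)\le F^*+3\lambda/8\le\min_Yv+\lambda/2$, so it is retained in step 4. Every retained point has $F_t(y)\le v(y)+\lambda/8\le F^*+\lambda$. Thus

$$(S+y_0)/2\subseteq P\subseteq S_t(\lambda).$$

By (2), $P$ contains a translate of $S_t(\lambda)/8$, so it has nonempty interior. John's theorem gives

$$S_t(\lambda)-S_t(\lambda)\subseteq8(P-P)\subseteq16d\kappa A_tB=A_tB.$$

Since $\theta_t+\kappa A_tB\subseteq P\subseteq S_t(\lambda)$, the pair fits round $t$. ∎

**Proof of Lemma 2.** Let $j$ attain the maximum in the definition of $q(K)$.

*Step 1: choosing slices.* Fix $t\in\mathcal T$. Let the orthonormal rows of $U$ be the directions of the $d-j+1$ shortest axes of $A_tB$. By the Cauchy–Binet formula, some set $I_t$ of $d-j+1$ columns has $|\det U_{I_t}|\ge2^{-d/2}$. Since $\|U_{I_t}\|\le1$, its least singular value is also at least $2^{-d/2}$.

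By (2), $S_t(3\lambda)$ lies in a translate of $3A_tB$. The map $U$ sends that translate onto an ellipsoid with semi-axes $3s_j(A_t),\dots,3s_d(A_t)$. So for every translate $V$ of the coordinate subspace $\mathbb R^{I_t}$,

$$\operatorname{diam}(V\cap S_t(3\lambda))\le D,\qquad \operatorname{vol}_{d-j+1}(V\cap S_t(3\lambda))\lesssim\prod_{i\ge j}K_i^{-1},\tag{5}$$

where $D\asymp1/K_j$ does not depend on $t$.

*Step 2: slices move slowly.* Suppose that such a $V$ contains a point $x\in S_t(\lambda)$, and that $|s-t|\le\lambda/D$. We claim that

$$V\cap S_s(\lambda)\subseteq S_t(3\lambda).\tag{6}$$

Take $x'\in V\cap S_s(\lambda)$ and let $\ell=|x'-x|$. Since $F_t-F_s$ is $|t-s|$-Lipschitz,

$$F_t(x')-F_t(x)\le F_s(x')-F_s(x)+|t-s|\,\ell\le\lambda(1+\ell/D).$$

If $\ell\le D$, this gives $x'\in S_t(3\lambda)$. If $\ell>D$, let $x''$ be the point of the segment $[x,x']$ at distance $2\ell D/(\ell+D)>D$ from $x$. Convexity gives

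$$F_t(x'')-F_t(x)\le\frac{2D}{\ell+D}\,\lambda(1+\ell/D)=2\lambda.$$

Then $x''\in V\cap S_t(3\lambda)$, contradicting (5). This proves (6).

*Step 3: the volume swept.* Partition $[0,T]$ into windows of length at most $\lambda/D$. We need at most $1+kD\lesssim k/K_j$ windows, because $K_j\lesssim k$. Group the rounds of $\mathcal T$ by their window and by the set $I_t$.

Consider the union of the sets $S_t(\lambda)$ over one group, with common index set $I$. If a translate $V$ of $\mathbb R^I$ meets this union, then it meets some $S_t(\lambda)$ in the group. By (6), the entire slice of the union lies in $V\cap S_t(3\lambda)$. Apply (5), integrate over the remaining coordinates of $Q$, and sum over the groups. This gives

$$\operatorname{vol}\Big(\bigcup_{t\in\mathcal T}S_t(\lambda)\Big)\lesssim\frac k{K_j}\prod_{i\ge j}K_i^{-1}=\frac{k}{q(K)}\prod_{i=1}^dK_i^{-1}.\tag{7}$$

*Step 4: enclosing ellipsoids.* Call $\theta_t+\frac\kappa2A_tB$ the *core* of round $t$. Scan $\mathcal T$ in increasing order, and select a round if its core misses all previously selected cores. Each core lies in $S_t(\lambda)$ and has volume $\asymp\prod_iK_i^{-1}$. By (7), the number of selected rounds is $\lesssim k/q(K)$.

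For every $t\in\mathcal T$, some selected $s\le t$ has a core sharing a point $x$ with the core of $t$. For $y\in\frac\kappa2A_tB$, we have $x\pm y\in S_t(\lambda)$. Since $F_t-F_s$ is convex,

$$R_s(x+y)+R_s(x-y)-2R_s(x)\le R_t(x+y)+R_t(x-y)-2R_t(x)\le2\lambda.$$

As $R_s(x)\le\lambda$ and $R_s\ge0$ on $\Theta$, we get $x+\frac\kappa2A_tB\subseteq S_s(4\lambda)$. By (2), the latter set lies in a translate of $4A_sB$. Taking difference bodies yields $A_tB\subseteq\frac8\kappa A_sB$. Consequently,

$$\theta_t+2A_tB\subseteq x+3A_tB\subseteq\theta_s+(1+24/\kappa)A_sB.$$

By Lemma 5, the last ellipsoid contains $\lesssim2^{Jd}/\prod_iK_i$ grid points. Summing over the selected rounds completes the proof. ∎

**Proof of Theorem 1.** Fix $t$, $K$ and $X$. By the identity in Lemma 4, the noiseless version of (4) telescopes to $\operatorname{avg}_XF_t$. The error is thus a centered Gaussian with variance at most

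$$L\sigma^2\Big(\sum_{l<l_K}w_l^2\sum_{p}(\operatorname{avg}_X\phi_{l,p})^2+\frac{w_K^2}{|X|}\Big).\tag{8}$$

Fix $l<l_K$ and let $H=2^l$. The points of $X$ in the support of $\phi_{l,p}$ lie in a box aligned with the query ellipsoid, with sides $\asymp\min(1/K_i,1/H)$. Lemma 5 gives $\operatorname{avg}_X\phi_{l,p}\lesssim\prod_i\min(1,K_i/H)$. These averages are nonnegative and sum to one over $p$, so their sum of squares obeys the same bound.

Since $w_l^2\lesssim H^{d-4}$, Lemma 6 and the minimality of $l_K$ give

$$w_l^2\sum_p(\operatorname{avg}_X\phi_{l,p})^2\lesssim H^{-4}\prod_i\min(K_i,H)\le\big(16^lq(K)\big)^{\nu-1}\le k^{1-1/\nu}.$$

For the fine part, Lemma 5 and the definition of $l_K$ give

$$\frac{w_K^2}{|X|}\lesssim\frac{k}{16^{l_K}q(K)}\le k^{1-1/\nu}.$$

Hence (8) is $\lesssim(\ln T)^{d+3}\ln(1/\delta)\,\varepsilon^{-2}k^{1-1/\nu}$.

Ellipsoids are sublevel sets of quadratic polynomials, so they have VC dimension $O(d^2)$. By Sauer's lemma, they cut out at most $|G|^{O(d^2)}$ subsets of $G$. The logarithm of the number of triples $(t,K,X)$ is therefore $\lesssim\ln T$. A Gaussian tail bound and a union bound finish the proof. The resulting event covers all queries, including adaptively chosen ones. ∎

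**Proof of Theorem 2.** Let $\lambda=(8\Gamma)^{1-\beta}T^\beta$, which is at most a constant times the claimed bound. If $\lambda>T$, a constant output has risk at most $\sqrt d\,T\le\sqrt d\,\lambda$.

Otherwise $k\ge1$. Since $\beta/(1-\beta)=(\nu-1)/(2\nu)$, we have $\lambda=8\Gamma k^{(\nu-1)/(2\nu)}\ge8\sqrt d$. Run Algorithm 1, which is private by Lemma 3. On the event of Theorem 1, every estimate has error at most $\lambda/8$.

The initial pair fits round $0$ by John's theorem. Suppose that the pairs fit rounds $0,\dots,t-1$. Then $A_{t-1}$ is regular. Every fine counter of type $K$ needed through round $t$ is indexed by a point of $\theta_s+2A_sB$, for some $s<t$ with $A_s$ of type $K$. By Lemma 2, no budget is exceeded. By Lemma 1, the algorithm does not halt, and the new pair fits round $t$. Induction gives $R_t(\theta_t)\le\lambda$ for all $t$. ∎

**Proof of Corollary 1.** Lemmas 1 and 2 do not use smoothness, so only the features need to be rescaled. The Lipschitz property gives $|f-\Pi_{l-1}f|\le2\sqrt d\,h$, where $h=2^{-l}$.

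For $l\ge1$, the number $-b_{l,p}(f)$ is an average of terms

$$\tfrac12\big[f(p+hv)+f(p-hv)-2f(p)\big],\qquad v\in\{-1,0,1\}^d,\quad p\pm hv\in Q.$$

All such terms are nonnegative by convexity. Along a lattice line with direction $v\ne0$, they telescope to at most $\sqrt d\,h$. There are $\lesssim h^{1-d}$ such lines, since each contains a boundary point of $G_l$. Thus $\sum_p|b_{l,p}(f)|\lesssim h^{2-d}$, and so $\sum_pb_{l,p}(f)^2\le Ch^{3-d}$ for a constant $C=C(d)$. This also holds for $l=0$.

Take $w_l^2=C\,2^{l(d-3)}$ and $w_K=2\sqrt d\,2^{-l_K}M_K^{1/2}$. Inequality (9) below then holds, so the privacy proof is unchanged.

If $d\le3$, take $l_K=J+1$. The fine features vanish and can be omitted, and each coarse term in (8) is $\lesssim1$.

If $d\ge4$, let $l_K$ be the least $l\ge0$ with $2^{l(d-1)}\ge k$. Each coarse term in (8) is at most $w_l^2\lesssim k^{(d-3)/(d-1)}$. The fine term is $\lesssim4^{-l_K}k\le k^{(d-3)/(d-1)}$.

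The remaining steps of Theorems 1 and 2 now apply with $\nu$ replaced by $\max\{1,(d-1)/2\}$, which gives the stated exponents. ∎

### A.3 Privacy Bounds

**Proof of Lemma 3.** Let $O$ be the set of features whose counters are read. By Lemma 4 and the budgets, on every run and for every loss $f$,

$$\sum_{u\in O}u(f)^2/w_u^2\le J+1+|\mathcal K|=\Delta^2.\tag{9}$$

Fix two neighboring streams. When a counter is first read, reveal all of its noisy dyadic sums, including the future ones. The output of the algorithm is a function of this transcript, so it suffices to show that the transcript is private.

After division by $\sigma w_u$, the vector revealed for $u$ is a fixed mean plus a fresh standard Gaussian vector $Z_u$. Let $\mu_u$ be the difference between the means under the two streams. Each round belongs to at most $L$ dyadic intervals, so (9) gives

$$W:=\sum_{u\in O}|\mu_u|^2\le\frac{4L\Delta^2}{\sigma^2}=\frac{\varepsilon^2}{8\ln(1/\delta)}=:W_0.$$

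Under the first stream, the log-likelihood ratio of the transcript is $M+W/2$, where $M=\sum_{u\in O}\langle\mu_u,Z_u\rangle$. Each feature is selected before its noise is seen, and there are finitely many features. Hence $\mathbb E\exp(sM-s^2W/2)=1$ for all real $s$. It follows that

$$\mathbb P(M>\varepsilon/2)\le\exp\big(-\varepsilon^2/(8W_0)\big)=\delta.$$

Since $W_0\le\varepsilon$, the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$. This implies $(\varepsilon,\delta)$-privacy. ∎

**Proof of Theorem 3.** Fix $r\in\{0,\dots,d-1\}$ and an integer $q\ge q_0$, where $q_0$ is a large constant. Put

$$H=q^{2^r},\qquad K_i=\min\big(q^{2^{i-1}},H\big),\qquad N=\prod_iK_i=H^{d+1-r}/q.$$

Then $K_j\le q\prod_{i<j}K_i$ for all $j$. Let

$$n=\big\lfloor\sqrt{N/(C_0\ln N)}\big\rfloor,\qquad g=\lfloor1/\varepsilon\rfloor,\qquad m=gn.$$

We choose $q_0$ so that $n\ge2$. Then Lemma 7 applies to $n$ and $N$.

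*Step 1: the private losses.* Let $\theta^\circ+[0,a]^d\subseteq\Theta$, and use the coordinates $z_i=K_i(\theta_i-\theta_i^\circ)/a$. Index the $N$ code positions by the cell centers $\zeta\in\prod_i\{\frac12,\frac32,\dots,K_i-\frac12\}$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|y|\le1/4$ and vanishes for $|y|\ge1/3$. Let $\psi(y)=-\eta y_1\chi(y)$, where the constant $\eta\in(0,1/8]$ is small enough that $\|\nabla^2\psi\|\le1$. For $x\in\{\pm1\}^N$, define, up to an additive constant,

$$f_x(\theta)=\tau\Big(\tfrac12|z|^2+\sum_\zeta x_\zeta\,\psi(z-\zeta)\Big),\qquad \tau=\frac{a^2}{2dH^2}.$$

The bumps have disjoint supports, so $0\preceq\nabla_\theta^2f_x\preceq I/d$. The gradient vanishes at $\theta^\circ$, so its norm is at most $1$ on $Q$. Thus $f_x$ is a smooth loss.

*Step 2: the tour.* Begin the stream with $g$ copies of $f_{x^i}$ for each codeword $x^i$. Then visit the centers in lexicographic order, with the first coordinate changing fastest. To visit $\zeta$, append linear losses until the sum of all linear losses equals $-m\tau\langle\zeta,z\rangle$, up to a constant. These losses do not depend on the codewords.

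Changing the slope of this sum by a vector $v$ takes $\lceil|v|\rceil$ rounds. The $j$-th coordinate of the slope is $-m\tau K_j\zeta_j/a$. Starting from $0$, the total variation of $\zeta_j$ along the tour is at most $2\prod_{i\ge j}K_i$. So the stream has length at most

$$m+N+\frac{2m\tau}a\sum_jK_j\prod_{i\ge j}K_i\ \le\ m+N+\frac{mNq}{H^2}.\tag{10}$$

Assume for now that this is at most $T$, and pad the stream with zero losses.

*Step 3: decoding.* Let $\bar x$ be the mean of the codewords. On arrival at $\zeta$, write $y=z-\zeta$. Up to a constant, the cumulative loss is $m\tau\,\Psi(y)$, where

$$\Psi(y)=\tfrac12|y|^2+\sum_{\zeta'}\bar x_{\zeta'}\,\psi(y+\zeta-\zeta').$$

Suppose that $\bar x_\zeta=1$. The point $y=(\eta,0,\dots,0)$ corresponds to a point of $\Theta$ and has $\Psi(y)=-\eta^2/2$. On the other hand, $\Psi(y)\ge0$ whenever $y_1\le0$. Indeed, if $|y|\le1/2$, only the bump at $\zeta$ contributes, and it is nonnegative. If $|y|>1/2$, then $\Psi(y)\ge1/8-\eta/3>0$.

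Every output with excess risk below $m\tau\eta^2/2$ therefore has $y_1>0$. Symmetrically, it has $y_1<0$ when $\bar x_\zeta=-1$. Let $\hat x_\zeta$ be the sign of $y_1$ at the output, with ties resolved as $+1$. If all outputs have excess risk below $m\tau\eta^2/2$, then $\hat x$ is feasible.

*Step 4: tracing.* Suppose that a private algorithm has this accuracy with probability at least $2/3$. By Lemma 7(1), some $i$ satisfies

$$\mathbb P(\mathrm{Trace}(\hat x)=i)\ge\frac{2/3-1/40}{n}>\frac{0.6}{n}.$$

Replace $x^i$ by the all-ones word. This changes at most $g$ losses, and $g\varepsilon\le1$. Group privacy and Lemma 7(2) bound the same probability by

$$\frac{e}{20n}+eg\delta\le\frac e{20n}+\frac e{10n}<\frac{0.5}n,$$

where we used $gn\le T$ and $\delta\le1/(10T)$. This is a contradiction. Since $N\le T$, we conclude that

$$\alpha^*\ge\frac{m\tau\eta^2}2\gtrsim\frac{g\sqrt N}{H^2\sqrt{\ln T}}.\tag{11}$$

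*Step 5: parameters.* If $d\le4$, take $r=0$ and $q=q_0$. Then (10) is $\lesssim1/\varepsilon$, which is at most $T$ for large $C_3$. Equation (11) gives the claim with $\beta=0$.

If $d\ge5$, let $r$ attain the maximum in (1), and put $Z=qH^4=H^{4+2^{-r}}$. Then

$$Nq=Z^\nu,\qquad \sqrt N/H^2=Z^{(\nu-1)/2}.$$

Since $m\le g\sqrt N$, the length (10) is at most $3gZ^{(3\nu-1)/2}$. Choose the largest integer $q$ for which this is at most $T$. For large $C_3$, we have $q\ge q_0$, and maximality gives $Z^{(3\nu-1)/2}\gtrsim T/g$. Substituting into (11),

$$\alpha^*\gtrsim\frac{g\,(T/g)^{(\nu-1)/(3\nu-1)}}{\sqrt{\ln T}}\gtrsim\frac{(\varepsilon T)^{\beta_d}}{\varepsilon\sqrt{\ln T}}.\qquad∎$$
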